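# On the number of exceptional weights in the total least squares problem with linear equality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total least squares problem with linear equality constraint (TLSE) is often analyzed and solved by putting a large weight on the constraint. Even when the TLSE problem is generic, the weighted problem may fail to have a unique solution at certain exceptional weights. For $n$ unknowns and every constraint $Cx=d$ in which $C$ has full row rank $p$, $1\le p<n$, we determine the maximum number of connected components of the exceptional set over all generic TLSE problems. The maximum is attained by isolated weights at which no solution exists. It equals $pn-p(p-1)/2$ for almost all constraints. Orthonormalizing the rows of $C$ makes it $p(n-p+1)$, or $p(n-p)$ if $d=0$, and no equivalent constraint does better. When $C$ has distinct singular values and $d$ may be chosen, any set of at most $pn-p(p-1)/2$ weights is an exceptional set. A sharp sufficient condition for a weight to be nonexceptional is also given.

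## 1 Introduction

Let $A\in\mathbb R^{q\times n}$ and $b\in\mathbb R^q$, $q>n$, both be subject to errors. The total least squares (TLS) model seeks the smallest correction of $[A\ \ b]$ that makes $Ax\approx b$ consistent. Unlike a least squares problem, it may have no solution. Golub and Van Loan [5] gave the genericity condition for unique solvability, and Van Huffel and Vandewalle [12] studied the nongeneric case.

Dowling et al. [4] and Schaffrin [11] considered the model with linear equality constraint (TLSE),
$$
\min_{E,f}\|[E\ \ f]\|_F\quad\text{subject to}\quad (A+E)x=b+f,\quad Cx=d, \tag{1.1}
$$
where $C\in\mathbb R^{p\times n}$. Liu et al. [9] showed that the solution of a generic TLSE problem is the limit, as $\epsilon\to0+$, of the solution $x_\epsilon$ of the weighted TLS (WTLS) problem
$$
L_\epsilon x\approx h_\epsilon,\qquad L_\epsilon=\begin{bmatrix}\epsilon^{-1}C\\ A\end{bmatrix},\quad h_\epsilon=\begin{bmatrix}\epsilon^{-1}d\\ b\end{bmatrix}. \tag{1.2}
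$$
Liu and Jia [7] used this limit to derive the condition numbers of (1.1), and Liu, Jia and Wei [8] extended the approach to several right-hand sides.

These results concern small $\epsilon$. In the method of weighting for least squares [13], every weight gives a unique solution as soon as $L_1$ has full column rank. For TLS, Paige and Strakoš [10] gave one condition that ensures unique solvability for all scalings of the right-hand side. Weighting the constraint behaves differently: $x_\epsilon$ can escape to infinity and return, several times, on its way to the TLSE solution. We ask how many times this can happen for a given constraint. We have not found this question in the literature.

Call a weight *exceptional* if (1.2) does not have a unique solution. Let $C$ have full row rank $p$ with $1\le p<n$. We prove that, over all $[A\ \ b]$ for which (1.1) is generic, the largest number of connected components of the exceptional set is exactly
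$$
\omega(C,d)=\frac{n(n+1)}2-\sum_{\theta\in\mathbb R}\frac{u_\theta(u_\theta+1)}2,\qquad
u_\theta=\dim\{y:\ C^TCy=\theta y,\ d^TCy=0\}. \tag{1.3}
$$

The closest counting results come from two other subjects. An exceptional weight gives an eigenvalue of an $(n+1)\times n$ two-parameter eigenvalue problem. Borcea, Shapiro and Shapiro [2] showed that such a problem has $n(n+1)/2$ complex eigenvalues under a transversality assumption, which fails here because $p<n$. An exceptional weight also gives a contact point of two interlacing plane curves. Kummer, Naldi and Plaumann [6] studied how many contact points an interlacer of a given curve can have over the reals. In our problem a point counts only if it is real and belongs to the *smallest* singular value, and the constraint is prescribed. The upper bound refines a Bézout count. The main work is to attain it for every constraint. For this we perturb reducible pencils, in the spirit of the Harnack and Hilbert constructions of real curves; see [1] for their use with hyperbolic curves.

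Section 2 collects preliminaries. Section 3 bounds the range and the number of exceptional weights. Section 4 shows that the count is attained, and studies equivalent constraints and prescribed weights. Section 5 gives exact examples, one of which shows that the solvability condition quoted in [7] is not sufficient as stated. Section 6 concludes.

All data are real, $1\le p<n<q$, and $C$ has full row rank. We write $M^\dagger$ for the Moore–Penrose inverse, $\lambda_{\min}$ and $\sigma_{\min}$ for the smallest eigenvalue and singular value, and $e_i$ for the $i$-th coordinate vector.

## 2 Preliminaries

Put $\widetilde A=[A\ \ b]$, $\widetilde C=[C\ \ d]$, $x_{\rm C}=C^\dagger d$ and $\zeta=(1+\|x_{\rm C}\|_2^2)^{-1/2}$. Let the columns of $Q_2$ be an orthonormal basis of $\ker C$. Then the columns of
$$
\widetilde Q_2=\begin{bmatrix}Q_2&\zeta x_{\rm C}\\0&-\zeta\end{bmatrix}
$$
are an orthonormal basis of $\ker\widetilde C$. As in [7, 9], problem (1.1) is *generic* if
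$$
\overline\sigma:=\sigma_{\min}(AQ_2)>\widetilde\sigma:=\sigma_{\min}(\widetilde A\widetilde Q_2). \tag{2.1}
$$
Its unique solution is then $C_A^\dagger d+\mathcal KA^Tb$, where
$$
S_{11}=Q_2^TA^TAQ_2-\widetilde\sigma^2I,\qquad \mathcal K=Q_2S_{11}^{-1}Q_2^T,\qquad C_A^\dagger=(I-\mathcal KA^TA)C^\dagger .
$$

We measure the weight by $\mu=\epsilon^{-2}$, and set
$$
H=A^TA,\quad a=A^Tb,\quad \gamma=b^Tb,\quad B=C^TC,\quad c=C^Td .
$$
Since $1\le p<n$, the matrix $B$ is not a multiple of $I$. The Gram matrix of $[L_\epsilon\ \ h_\epsilon]$ is
$$
M(\mu)=\begin{bmatrix}N(\mu)&s(\mu)\\ s(\mu)^T&\gamma+\mu d^Td\end{bmatrix},\qquad N(\mu)=H+\mu B,\quad s(\mu)=a+\mu c. \tag{2.2}
$$
Let $\lambda(\mu)=\lambda_{\min}(M(\mu))$ and $\nu(\mu)=\lambda_{\min}(N(\mu))$, so that $\lambda(\mu)\le\nu(\mu)$.

The WTLS solutions are the vectors $x$ for which $[x^T\ \ {-1}]^T$ is an eigenvector of $M(\mu)$ for $\lambda(\mu)$ [5]. The equality $\lambda(\mu)=\nu(\mu)$ holds exactly when this eigenspace contains a nonzero vector with last entry zero. Hence the WTLS problem has a unique solution if and only if $\lambda(\mu)<\nu(\mu)$.

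**Definition 2.1.** The set of exceptional weights is $\mathcal E=\{\mu>0:\lambda(\mu)=\nu(\mu)\}$.

This set can contain intervals, as in Example 5.2, so we count its connected components. Part (i) of the next lemma is the familiar orthogonality criterion; compare [10].

**Lemma 2.2.** *In (i) and (ii), let $\nu(\mu)$ be a simple eigenvalue of $N(\mu)$ with eigenvector $y$.*

(i) *If $y^Ts(\mu)\ne0$, then $\lambda(\mu)<\nu(\mu)$.*

(ii) *If $y^Ts(\mu)=0$ and $\gamma$ is large enough, with $H,a,\mu$ fixed, then $\lambda(\mu)=\nu(\mu)$ is a simple eigenvalue of $M(\mu)$ with eigenvector $[y^T\ \ 0]^T$. The WTLS problem then has no solution.*

(iii) *Condition (2.1) holds if*
$$
\lambda_{\min}(Q_2^THQ_2)\text{ is simple, and its eigenvector }z\text{ satisfies } z^TQ_2^T(Hx_{\rm C}-a)\neq0. \tag{2.3}
$$

*Proof.* If $\lambda=\nu$, then $[y^T\ \ 0]^T$ minimizes the Rayleigh quotient of $M$ and is an eigenvector. The last row gives $y^Ts=0$, which proves (i).

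In (ii) we can write $s=(N-\nu I)w$. Then $M-\nu I$ is congruent to $\operatorname{diag}(N-\nu I,\ \gamma+\mu d^Td-\nu-w^Ts)$. For large $\gamma$ this matrix is positive semidefinite with a one-dimensional kernel.

For (iii), apply the argument for (i) to the Gram matrix of $\widetilde A\widetilde Q_2$. Its leading block is $Q_2^THQ_2$ and its border is $\zeta Q_2^T(Hx_{\rm C}-a)$. ∎

## 3 Upper bounds for the exceptional weights

We first give an explicit range of weights that are never exceptional.

**Theorem 3.1.** *Under (2.1), the WTLS problem has a unique solution whenever*
$$
\epsilon\,\widetilde\sigma\,\|C_A^\dagger\|_2<1. \tag{3.1}
$$

*Proof.* The quadratic forms of $M(\mu)$ and $\widetilde A^T\widetilde A$ agree on $\ker\widetilde C$, so $\lambda(\mu)\le\widetilde\sigma^2$. From $CQ_2=0$ and $Q_2^TC^\dagger=0$ we get
$$
CC_A^\dagger=I,\qquad Q_2^T(H-\widetilde\sigma^2I)C_A^\dagger=0 .
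$$
Thus every $y\in\mathbb R^n$ can be written as $y=C_A^\dagger w+Q_2z$ with $w=Cy$, and
$$
y^T(N(\mu)-\widetilde\sigma^2I)y=z^TS_{11}z+\|AC_A^\dagger w\|_2^2+\mu\|w\|_2^2-\widetilde\sigma^2\|C_A^\dagger w\|_2^2 .
$$
By (2.1) and (3.1), this is positive for $y\neq0$. Hence $\nu(\mu)>\widetilde\sigma^2\ge\lambda(\mu)$. ∎

Example 5.2 shows that (3.1) is sharp. To count the exceptional weights, put
$$
F(\mu,z)=\det(zI-M(\mu)),\qquad G(\mu,z)=\det(zI-N(\mu)),
$$
and let $\lambda_1(\mu)\le\dots\le\lambda_{n+1}(\mu)$ be the eigenvalues of $M(\mu)$.

**Lemma 3.2.** *There are integers $k_1,\dots,k_{n+1}\ge0$ with sum $2\omega(C,d)$ such that $G(\mu,\lambda_i(\mu))=O(\mu^{k_i})$ as $\mu\to+\infty$.*

*Proof.* Let $v_i=v_i(\mu)$ be orthonormal eigenvectors of $M(\mu)$. The last diagonal entry of $\operatorname{adj}(\lambda_iI-M)$ gives the eigenvector–eigenvalue identity [3]
$$
G(\mu,\lambda_i)=(e_{n+1}^Tv_i)^2\prod_{j\ne i}(\lambda_i-\lambda_j). \tag{3.2}
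$$
Let $\theta$ be the $i$-th smallest eigenvalue of $\widetilde B=\widetilde C^T\widetilde C$. Weyl's inequality gives $\lambda_i=\mu\theta+O(1)$. A factor $\lambda_i-\lambda_j$ is therefore $O(1)$ if $j$ belongs to the same eigenvalue $\theta$, and $O(\mu)$ otherwise.

The eigenvectors of $\widetilde B$ for $\theta$ with last entry zero are the vectors $[y^T\ \ 0]^T$ with $By=\theta y$ and $c^Ty=0$. They span a space of dimension $u_\theta$, so there are two cases.

*Case 1: $\theta$ has multiplicity $u_\theta+1$.* By (3.2) we may take $k_i=n-u_\theta$.

*Case 2: $\theta$ has multiplicity $u_\theta$.* The eigenspace is orthogonal to $e_{n+1}$, so $e_{n+1}$ lies in the range of $\widetilde B-\theta I$. Also
$$
(\widetilde B-\theta I)v_i=\mu^{-1}\big((\lambda_i-\mu\theta)I-\widetilde A^T\widetilde A\big)v_i=O(\mu^{-1}).
$$
Hence $e_{n+1}^Tv_i=O(\mu^{-1})$, and we may take $k_i=(n+1-u_\theta)-2$.

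Since $B$ is not a multiple of $I$, we have $u_\theta\le n-1$, and so $k_i\ge0$. In both cases, an eigenvalue $\theta$ of multiplicity $m$ contributes $mn-u_\theta(u_\theta+1)$ to $\sum_i k_i$. The multiplicities add up to $n+1$, and every $\theta$ with $u_\theta>0$ is an eigenvalue of $\widetilde B$. The sum is therefore $2\omega(C,d)$. ∎

**Theorem 3.3.** *Under (2.1), the set $\mathcal E$ has at most $\omega(C,d)$ connected components.*

*Proof.* Factor $F$ into irreducible polynomials in $\mathbb R[\mu,z]$, each monic in $z$. Write $F=F_0F_1$, where $F_0$ collects, with their full multiplicities, the factors that divide $G$. Then $F_1$ and $G$ are coprime.

If $\lambda(\mu)<\nu(\mu)$, then $\lambda(\mu)$ is not a root of $G(\mu,\cdot)$, so it is a root of $F_1(\mu,\cdot)$. This happens for large $\mu$ by Theorem 3.1, so $F_1$ is not constant. The smallest root $\widehat\lambda(\mu)$ of $F_1(\mu,\cdot)$ is continuous and at least $\lambda(\mu)$. It equals $\lambda(\mu)$ when $\lambda(\mu)<\nu(\mu)$. With $\psi=\nu-\widehat\lambda$, it follows that
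$$
\mathcal E=\{\mu>0:\psi(\mu)\le0\}.
$$

Consider the resultant
$$
R(\mu,\eta)=\prod_{z:\,F_1(\mu,z)=0}G(\mu,z+\eta),
$$
where roots are repeated according to multiplicity. It is a polynomial in $(\mu,\eta)$, and $R(\cdot,0)\not\equiv0$ by coprimality. For each real $\mu$, the value $R(\mu,0)$ is a product of some of the numbers $G(\mu,\lambda_i(\mu))$. The exponents in Lemma 3.2 are nonnegative, so
$$
\deg R(\cdot,0)\le2\omega(C,d).
$$

Suppose that $\mathcal E$ has at least $k$ components. Since $\mathcal E$ is bounded, there are points $\xi_1<\xi_1'<\dots<\xi_k<\xi_k'$ with $\psi(\xi_j)\le0<\psi(\xi_j')$. Let $0<\eta<\min_j\psi(\xi_j')$. The equation $\psi(\mu)=\eta$ has a solution in each of the $2k-1$ open intervals between these points, and each solution is a zero of $R(\cdot,\eta)$.

Take a complex disc that contains $[\xi_1,\xi_k']$ in its interior and has no zero of $R(\cdot,0)$ on its boundary. By Rouché's theorem with $\eta$ small, $R(\cdot,0)$ has at least $2k-1$ zeros in the disc, counted with multiplicity. Thus $2k-1\le2\omega(C,d)$, and $k\le\omega(C,d)$. ∎

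## 4 Attainability of the bound

By Lemma 2.2, it is enough to produce sign changes of $y(\mu)^Ts(\mu)$. During the construction, $\mu$ may be any real number and $H$ may be indefinite. The induction also requires vector polynomials $s$ of higher degree.

**Definition 4.1.** Let $N(\mu)=H+\mu B$ be a symmetric pencil and $s(\mu)$ a vector polynomial. A compact interval is a *crossing interval* if $\lambda_{\min}(N(\mu))$ is simple throughout it and, for a continuous unit eigenvector $y(\mu)$, the function $y(\mu)^Ts(\mu)$ takes nonzero values of opposite signs at the endpoints. The pair $(N,s)$ *has $k$ crossings* if there are $k$ pairwise disjoint crossing intervals.

We use three standard facts.

- Adding $(\beta+\theta\mu)I$ to $N(\mu)$ does not change the crossing intervals.
- A simple eigenvalue and its suitably signed unit eigenvector depend continuously on the matrix, uniformly on compact sets. Crossing intervals therefore survive small perturbations.
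- The function $y^Ts$ is analytic near a crossing interval, so it has finitely many zeros there.

The first lemma treats distinct eigenvalues, and the second raises a multiplicity by one.

**Lemma 4.2.** *Let $B=\operatorname{diag}(\theta_1,\dots,\theta_r)$ with $\theta_1<\dots<\theta_r$. Let $c\in\mathbb R^r$ have $\delta$ nonzero entries, and let $k\ge1$. There are a symmetric $H$ and a vector polynomial $s$, with $\deg(s-\mu^kc)<k$, such that $(H+\mu B,s)$ has*
$$
r(r-1)/2+(k-1)r+\delta
$$
*crossings.*

*Proof.* If $c_1\ne0$, put $\delta_1=1$ and $\pi(\xi)=c_1\prod_{j=1}^k(\xi-j)$. If $c_1=0$, put $\delta_1=0$ and $\pi(\xi)=\prod_{j=1}^{k-1}(\xi-j)$. In both cases the coefficient of $\xi^k$ is $c_1$, we have $\pi(0)\neq0$, and $\pi$ has $k-1+\delta_1$ simple positive roots.

We use induction on $r$, for all $k$ at once. For $r=1$, take $H=0$ and $s=\pi$.

Let $r>1$. After subtracting $\theta_1I$ from $B$, we have $B=\operatorname{diag}(0,D)$ with $D$ positive definite. Write $c=[c_1\ \ c'^T]^T$; primes do not denote derivatives. Apply the induction hypothesis to $D$, $Dc'$ and $k+1$. This gives a pencil $N'(\mu)=H'+\mu D$ and a vector polynomial $t$, with $\deg(t-\mu^{k+1}Dc')\le k$, such that $(N',t)$ has
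$$
k'=(r-1)(r-2)/2+k(r-1)+\delta-\delta_1
$$
crossings. Let $\mathcal J$ be the union of these intervals, and let $(\nu',y')$ be the smallest eigenpair of $N'$ on $\mathcal J$. Fix $\beta>\max_{\mathcal J}\nu'$. Since $D$ is invertible, division with remainder gives
$$
t(\mu)=(N'(\mu)-\beta I)s'(\mu)+w,\qquad \deg(s'-\mu^kc')<k, \tag{4.1}
$$
with a constant vector $w$. For $Z>0$ define
$$
N_Z(\mu)=\begin{bmatrix}\beta&\tau w^T\\ \tau w&N'(\mu)\end{bmatrix},\qquad
s_Z(\mu)=\begin{bmatrix}Z^k\pi(\mu/Z)\\ s'(\mu)\end{bmatrix},\qquad \tau=\frac1{Z^k\pi(0)} .
$$
This pair has the required form. We let $Z\to\infty$ and examine two ranges of $\mu$.

*The range $\mu\in\mathcal J$.* Here $N_Z\to\operatorname{diag}(\beta,N')$. For large $Z$ the smallest eigenvalue $\nu_Z$ is simple. It tends to $\nu'$, and its unit eigenvector $[y_0\ \ y^T]^T$ tends to $[0\ \ y'^T]^T$. The first row of the eigenvalue equation gives $y_0=\tau w^Ty/(\nu_Z-\beta)$. Hence, by (4.1),
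$$
[y_0\ \ y^T]\,s_Z=\frac{\pi(\mu/Z)}{\pi(0)}\,\frac{w^Ty}{\nu_Z-\beta}+y^Ts'
\ \longrightarrow\ \frac{y'^T\big(w+(\nu'-\beta)s'\big)}{\nu'-\beta}=\frac{y'^Tt}{\nu'-\beta}
$$
uniformly on $\mathcal J$. The denominator is negative, so the $k'$ crossings persist.

*The range $\mu=Z\xi$ with $\frac12\le\xi\le k+\frac12$.* Here $Z^{-1}N_Z\to\operatorname{diag}(0,\xi D)$. For large $Z$ the smallest eigenvalue is simple, and its eigenvector tends to $e_1$. Moreover $Z^{-k}s_Z\to[\pi(\xi)\ \ \xi^kc'^T]^T$. The inner product of these two vectors tends uniformly to $\pi(\xi)$. This gives $k-1+\delta_1$ further crossing intervals, which are disjoint from $\mathcal J$ for large $Z$.

The total is $k'+k-1+\delta_1=r(r-1)/2+(k-1)r+\delta$. ∎

**Lemma 4.3.** *Let $B$ be a diagonal matrix of order $l$ that is not a multiple of $I$, and let $\theta$ be an eigenvalue of multiplicity $m$. Put $\delta=0$ if $c$ is orthogonal to its eigenspace, and $\delta=1$ otherwise. If $(H+\mu B,\ a+\mu c)$ has $k$ crossings, then there are a symmetric $H^+$ and a vector $a^+$ such that*
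$$
\Big(H^++\mu\operatorname{diag}(B,\theta),\ \ a^++\mu\begin{bmatrix}c\\0\end{bmatrix}\Big)
$$
*has $k+l-m+\delta$ crossings.*

*Proof.* We may assume that $\theta=0$ and $B=\operatorname{diag}(\theta_1,\dots,\theta_{l-m},0,\dots,0)$. Write $N=H+\mu B$, $s=a+\mu c$, $\nu=\lambda_{\min}(N)$ and $k'=l-m+\delta$.

*Step 1: room for new crossings.* Since $\ker B$ is a proper subspace, we can perturb $H$ so that none of its eigenvectors lies in $\ker B$. To do so, first make its spectrum simple and then rotate the eigenvectors slightly.

The concave function $\nu$ is then not constant on any interval. Indeed, suppose it were, and take a unit eigenvector $y$ for $\nu$ at an interior point. The affine function $y^TN(\mu)y-\nu$ is nonnegative on the interval and vanishes at that point, so it vanishes identically. Then $N(\mu)y=\nu y$ on the whole interval. This gives $By=0$ and $Hy=\nu y$, a contradiction.

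Thus $\nu$ attains its supremum over $\mathbb R$ at no more than one point $\mu_*$. If $\mu_*$ lies in one of the crossing intervals, perturb $a$ so that $y(\mu_*)^Ts(\mu_*)\ne0$. Then replace that interval by a crossing subinterval not containing $\mu_*$.

On the union $\mathcal J$ of the $k$ intervals, $\nu$ is now bounded away from its supremum. After subtracting a multiple of $I$ from $H$, we have
$$
\nu<0\ \text{ on }\mathcal J,\qquad \nu>0\ \text{ on }\mathcal I, \tag{4.2}
$$
for some compact interval $\mathcal I$ of positive length. These inequalities survive small perturbations.

*Step 2: a function with $k'$ sign changes.* For $\alpha\in\mathbb R$ and $w\in\mathbb R^l$, put
$$
\varphi_{\alpha,w}(\mu)=\alpha-w^TN(\mu)^{-1}s(\mu).
$$
We claim that, after a small perturbation of $(H,a)$, these functions form a space of dimension at least $k'+1$.

The dimension is the rank of the coefficient matrix of the polynomials $\det N$ and $(\operatorname{adj}(N)s)_j$, $1\le j\le l$. The entries of that matrix are polynomials in $(H,a)$. It therefore suffices to find one pair $(H,a)$ for which the rank is at least $k'+1$.

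Take $H=\operatorname{diag}(\beta_j)$ with all $\beta_j\ne0$ and with the ratios $\beta_j/\theta_j$, $j\le l-m$, distinct. For suitable $a$, the first $l-m$ entries $(a_j+\mu c_j)/(\beta_j+\mu\theta_j)$ of $N^{-1}s$ have distinct poles. If $\delta=1$, one of the remaining entries is a nonconstant affine function. Together with the constant $1$, these are $k'+1$ independent functions, which proves the claim.

Independent rational functions remain independent on $\mathcal I$. Hence there are $k'+1$ points of $\mathcal I$ at which the values of $\varphi_{\alpha,w}$ can be prescribed freely. Choose $(\alpha,w)$ so that these values alternate in sign. Then $\varphi_{\alpha,w}$ has opposite signs at the endpoints of each of $k'$ disjoint compact subintervals of $\mathcal I$.

*Step 3: bordering.* For small $\tau>0$ set
$$
N_\tau(\mu)=\begin{bmatrix}N(\mu)&\tau w\\ \tau w^T&0\end{bmatrix},\qquad s_\tau(\mu)=\begin{bmatrix}s(\mu)\\ \tau\alpha\end{bmatrix}.
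$$
On $\mathcal J$, the smallest eigenvalue of $N_0$ is the simple eigenvalue $\nu<0$, so the $k$ old crossings persist.

On $\mathcal I$, (4.2) shows that the smallest eigenvalue $\nu_\tau$ of $N_\tau$ is simple and tends uniformly to $0$. An eigenvector is
$$
\begin{bmatrix}-\tau(N-\nu_\tau I)^{-1}w\\ 1\end{bmatrix},
$$
and its inner product with $s_\tau$ is $\tau(\varphi_{\alpha,w}+o(1))$. This gives $k'$ new crossings. ∎

The next lemma turns crossings into TLSE data.

**Lemma 4.4.** *Let $B=C^TC$ and $c=C^Td$. Suppose that a symmetric $H$ and a vector $a$ satisfy (2.3), and that $(H+\mu B,\ a+\mu c)$ has at least $\omega(C,d)$ disjoint crossing intervals in $(0,\infty)$. Then there is an $\widetilde A\in\mathbb R^{q\times(n+1)}$ satisfying (2.1) for which $\mathcal E$ is the set of zeros of $y^Ts$ in these intervals. This set has exactly $\omega(C,d)$ points. At each of them $\lambda(\mu)$ is simple and the WTLS problem has no solution.*

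*Proof.* Add a multiple of $I$ to make $H$ positive definite. This preserves (2.3), because $Q_2^Tx_{\rm C}=0$. Choose $\gamma$ so large that $M(0)$ is positive definite and Lemma 2.2(ii) applies at each of the finitely many zeros. Since $q\ge n+1$, there is an $\widetilde A$ with $\widetilde A^T\widetilde A=M(0)$. It satisfies (2.1) by Lemma 2.2(iii).

By Lemma 2.2(i), the other points of the crossing intervals are not exceptional. Each zero is therefore an isolated point of $\mathcal E$. There are at least $\omega(C,d)$ zeros. By Theorem 3.3 there are exactly that many, and $\mathcal E$ contains nothing else. ∎

**Theorem 4.5.** *Let $1\le p<n<q$, let $C\in\mathbb R^{p\times n}$ have full row rank, and let $d\in\mathbb R^p$. The maximum number of connected components of $\mathcal E$, over all $[A\ \ b]\in\mathbb R^{q\times(n+1)}$ satisfying (2.1), equals $\omega(C,d)$.*

*For a nonempty open set of such data, $\mathcal E$ consists of exactly $\omega(C,d)$ points. At each of these points $\lambda(\mu)$ is simple and the WTLS problem has no solution.*

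*Proof.* The upper bound is Theorem 3.3.

Let $B=C^TC$ have $r\ge2$ distinct eigenvalues. In each eigenspace choose an orthonormal basis such that all its vectors, except possibly the first, are orthogonal to $c$. For the restriction of $(B,c)$ to the span of some of these vectors, define $\omega$ as in (1.3). That is, replace $n$ by the dimension of the span, and compute $u_\theta=\dim\{y:By=\theta y,\ c^Ty=0\}$ within the span.

Start with the first vector of each eigenspace, and suppose that $\delta$ of these are not orthogonal to $c$. For this restriction,
$$
\omega=r(r+1)/2-(r-\delta)=r(r-1)/2+\delta .
$$
Lemma 4.2 with $k=1$ supplies this many crossings.

Now add the remaining basis vectors one at a time. In the notation of Lemma 4.3, a step raises the order from $l$ to $l+1$, and raises $u_\theta$ from $m-\delta$ to $m-\delta+1$. It therefore raises $\omega$ by
$$
(l+1)-(m-\delta+1)=l-m+\delta,
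$$
which is the number of crossings gained in that lemma. We end with a pair $(H,a)$ that has $\omega(C,d)$ crossings.

Replacing $(H,a)$ by $(H-\mu_0B,\ a-\mu_0c)$ with large $\mu_0$ moves all the intervals into $(0,\infty)$. A small perturbation, first of $H$ and then of $a$, gives (2.3). Lemma 4.4 now provides the data.

To prove openness, shrink the crossing intervals around their zeros until $\lambda_2(\mu)>\nu(\mu)$ on them. This inequality, the crossings and (2.1) all persist for nearby data. At any zero of $y^Ts$ in these intervals, $\nu(\mu)$ is an eigenvalue of $M(\mu)$ with eigenvector $[y^T\ \ 0]^T$. It lies below $\lambda_2(\mu)$, so it is the smallest eigenvalue and is simple. The count in the proof of Lemma 4.4 then applies again. ∎

Replacing $(C,d)$ by $(SC,Sd)$ with $S$ nonsingular does not change the TLSE problem, but it changes the weighted problems. Theorem 4.5 identifies a best choice of $S$ for the worst case.

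**Corollary 4.6.** *Put $\omega_{\max}=pn-p(p-1)/2$. Under the assumptions of Theorem 4.5,*
$$
\omega_{\max}\ \ge\ \omega(C,d)\ \ge\ \begin{cases}p(n-p+1),&d\ne0,\\ p(n-p),&d=0.\end{cases}
$$
*The first inequality is an equality if and only if $C$ has $p$ distinct singular values and $d$ is orthogonal to no left singular vector. The second is an equality if $CC^T=I$. Hence orthonormalizing the rows of $C$ minimizes $\omega(SC,Sd)$ over all nonsingular $S$.*

*Proof.* Since $u_0=n-p$, formula (1.3) reads
$$
\omega(C,d)=\omega_{\max}-\sum_{\theta>0}u_\theta(u_\theta+1)/2 .
$$
The sum vanishes exactly in the stated case. Moreover, $\sum_{\theta>0}u_\theta$ equals $p$ if $d=0$ and is at most $p-1$ otherwise. The function $u(u+1)/2$ is superadditive, so the displayed sum is at most $p(p+1)/2$ or $p(p-1)/2$, respectively. Equality holds when $B$ has only one positive eigenvalue. ∎

The construction above gives little control over where the exceptional weights lie. If $C$ has distinct singular values and $d$ is free, their positions are arbitrary. The proof starts from a triangular pencil whose zeros are grouped by diagonal entry. Such a grouping goes back to Heine; see [2, Theorem 1].

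**Theorem 4.7.** *Let $1\le p<n<q$, and let $C\in\mathbb R^{p\times n}$ have $p$ distinct positive singular values. A finite set $\mathcal T\subset(0,\infty)$ equals $\mathcal E$ for some $d$, $A$, $b$ satisfying (2.1) if and only if $|\mathcal T|\le\omega_{\max}$.*

*Proof.* Necessity follows from Theorem 3.3 and Corollary 4.6.

For sufficiency we may assume that $|\mathcal T|=\omega_{\max}$. Otherwise, enlarge $\mathcal T+1$ to that size with points of $(0,1)$, realize the enlarged set, and replace $\widetilde A$ by a matrix with Gram matrix $\widetilde A^T\widetilde A+\widetilde C^T\widetilde C$. This replaces $M(\mu)$ by $M(\mu+1)$ and preserves (2.1).

Put $m=n-p$. After an orthogonal change of unknowns,
$$
B=\operatorname{diag}(\theta_1,\dots,\theta_n),\qquad 0=\theta_1=\dots=\theta_m<\theta_{m+1}<\dots<\theta_n .
$$
Since $\omega_{\max}=\sum_{i>m}i$, we can split $\mathcal T$ from left to right into consecutive groups $\mathcal T_n,\dots,\mathcal T_{m+1}$ with $|\mathcal T_i|=i$. Choose lines $\ell_i(\mu)=\beta_i+\mu\theta_i$ with the following properties.

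(a) For $i>m$, the line $\ell_i$ lies strictly below all the others on $\mathcal T_i$.

(b) We have $\beta_m<\beta_j$ for $j<m$.

(c) The points $\mu_{ij}$ at which $\ell_i=\ell_j$, for $i>m$ and $j<i$, are distinct and lie outside $\mathcal T$.

For (a) and (b), take a concave polygonal line with slopes $\theta_n,\dots,\theta_m$, with corners between the groups and after the last group, and put the other horizontal lines above $\ell_m$. A small perturbation of the $\beta_i$ gives (c).

*Step 1: a triangular limit.* Introduce unknowns $\alpha_i\in\mathbb R$ and $w_i\in\mathbb R^{i-1}$ for $i>m$. Let $W$ be strictly lower triangular, with row $i$ equal to $[w_i^T\ \ 0]$ for $i>m$ and equal to zero for $i\le m$. Let $t(\mu)$ have entries $t_i=1$ for $i\le m$ and $t_i=\alpha_i+\mu$ for $i>m$. For $\tau>0$, put $\Lambda=\operatorname{diag}(\tau,\tau^2,\dots,\tau^n)$ and
$$
N(\mu)=\operatorname{diag}(\ell_i(\mu))+\Lambda W\Lambda^{-1}+(\Lambda W\Lambda^{-1})^T,\qquad s(\mu)=\Lambda t(\mu).
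$$
Then $N=H+\mu B$ and $s=a+\mu c$. The first $m$ entries of $c$ vanish, so $c=C^Td$ for some $d$. The matrix
$$
P_\tau(\mu)=\Lambda^{-1}N(\mu)\Lambda=\operatorname{diag}(\ell_i(\mu))+W+\Lambda^{-2}W^T\Lambda^2
$$
is polynomial in $\tau$, and $P_0=\operatorname{diag}(\ell_i)+W$ is lower triangular.

By (a), for $\mu$ near $\mathcal T_i$, bounded unknowns and small $\tau$, the smallest eigenvalue of $P_\tau$ is simple. Its left eigenvector $z$, normalized by $z_i=1$, is analytic in all parameters. For $\tau>0$, the vector $y=\Lambda^{-1}z$ is the corresponding eigenvector of $N$, and $y^Ts=z^Tt$. We must solve the square system
$$
(z^Tt)(\xi)=0,\qquad \xi\in\mathcal T, \tag{4.3}
$$
for the $\omega_{\max}$ unknowns. At $\tau=0$ and near $\mathcal T_i$, the function $z^Tt$ is the rational function
$$
\varphi_i(\mu)=\mu+\alpha_i-w_i^TX_i(\mu),\qquad X_i=\big(P_0^{(i-1)}-\ell_iI\big)^{-1}t^{(i-1)},
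$$
where the superscript denotes the leading part of order $i-1$. Put $\varphi_j=1$ for $j\le m$.

*Step 2: solution at $\tau=0$.* We choose $(\alpha_i,w_i)$ successively so that
$$
\varphi_i(\mu)=\prod_{\xi\in\mathcal T_i}(\mu-\xi)\Big/\prod_{j<i}(\mu-\mu_{ij}). \tag{4.4}
$$
Suppose that this has been done for the indices between $m$ and $i$. The vector $X_i$ is bounded at infinity, because $\theta_j\ne\theta_i$ for $j<i$.

By (c), $\ell_j$ is a simple eigenvalue of $P_0^{(i-1)}$ near $\mu_{ij}$. Its right eigenvector has the form $v_j=(0,\dots,0,1,*,\dots,*)^T$, with the $1$ in position $j$. Its left eigenvector has the form $(*,\dots,*,1,0,\dots,0)$, and the product of this vector with $t^{(i-1)}$ is $\varphi_j$. Hence $X_i$ has at most a simple pole at $\mu_{ij}$, with residue
$$
\frac{\varphi_j(\mu_{ij})}{\theta_j-\theta_i}\,v_j(\mu_{ij}).
$$
By (c) and (4.4), we have $\varphi_j(\mu_{ij})\neq0$. The $i-1$ residues are therefore linearly independent.

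Let $\mathcal V_i$ be the space of rational functions that are bounded at infinity and have no poles other than simple ones at the points $\mu_{ij}$, $j<i$. It has dimension $i$. By the independence of the residues, the map $(\alpha_i,w_i)\mapsto\alpha_i-w_i^TX_i$ is an isomorphism from $\mathbb R^i$ onto $\mathcal V_i$. The right side of (4.4) minus $\mu$ lies in $\mathcal V_i$, so (4.4) can be achieved.

*Step 3: continuation to $\tau>0$.* The function $\varphi_i$ involves only unknowns with index at most $i$. A nonzero element of $\mathcal V_i$ cannot vanish at all $i$ points of $\mathcal T_i$. The Jacobian of (4.3) at $\tau=0$ is therefore block triangular with nonsingular diagonal blocks.

By the implicit function theorem, (4.3) has a solution that depends continuously on small $\tau$. The zeros $\xi\in\mathcal T$ are simple by (4.4) and remain simple. Small intervals around them are thus crossing intervals.

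Finally, $Q_2^THQ_2=\operatorname{diag}(\beta_1,\dots,\beta_m)$. By (b), its smallest eigenvalue is simple with eigenvector $e_m$. Since $x_{\rm C}=B^\dagger c$,
$$
(Hx_{\rm C}-a)_m=\sum_{i>m}\frac{\tau^{2i-m}W_{im}}{\theta_i}-\tau^m=-\tau^m\big(1+O(\tau^2)\big)\ne0 .
$$
Thus (2.3) holds. Lemma 4.4 gives data whose exceptional set contains $\mathcal T$ and has at most $\omega_{\max}$ points, so $\mathcal E=\mathcal T$. ∎

**Remark 1.** At each exceptional weight of the data constructed in Theorems 4.5 and 4.7, the smallest eigenvalue is simple and its eigenvector has last entry zero. Hence $\|x_\epsilon\|_2\to\infty$ as that weight is approached.

The relative normwise condition number of (1.2), viewed as a TLS problem with data $[L_\epsilon\ \ h_\epsilon]$, also tends to infinity. To see this, multiply the data on the right by a rotation through an angle $\eta$ in the plane of $[x_\epsilon^T\ \ 0]^T$ and $e_{n+1}$. The relative change of the data in the Frobenius norm is at most $|\eta|$. The solution moves by $(1+\|x_\epsilon\|_2^2)|\eta|+O(\eta^2)$. The condition number is therefore at least $\|x_\epsilon\|_2$.

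## 5 Numerical examples

All values in this section are exact and can be checked by hand.

**Example 5.1.** Let
$$
C=[1\ \ 0],\quad d=1,\qquad [A\ \ b]=\begin{bmatrix}1&1&1\\1&1&1\\0&1&1\\0&0&3\end{bmatrix}.
$$
Here $\overline\sigma^2=3$ and $\widetilde\sigma^2=4-\sqrt{3/2}<3$. The TLSE problem is generic, and its solution is $[1\ \ \ 2+\sqrt6\,]^T$. The matrices
$$
M(1)-I=\begin{bmatrix}2&2&3\\2&2&3\\3&3&12\end{bmatrix},\qquad
M(4)-2I=\begin{bmatrix}4&2&6\\2&1&3\\6&3&14\end{bmatrix}
$$
are positive semidefinite. Their kernels are spanned by $[1\ \ {-1}\ \ 0]^T$ and $[1\ \ {-2}\ \ 0]^T$. The WTLS problem therefore has no solution for $\epsilon=1$ or $\epsilon=1/2$. Both values are isolated in $\mathcal E$, since an eigenvector with last entry zero must be a multiple of $[3\ \ {-(2+\mu)}\ \ 0]^T$, which is an eigenvector only if $\mu^2-5\mu+4=0$. The bound $\omega(C,d)=2$ is attained.

**Example 5.2.** In [7, Section 2], unique solvability of the WTLS problem is stated under (2.1) and
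$$
0<2\epsilon^2\|\widetilde C^\dagger\|_2^2\|\widetilde A\|_2^2<\overline\sigma^2-\widetilde\sigma^2. \tag{5.1}
$$
The substitution $(\widetilde A,\epsilon)\mapsto(\rho\widetilde A,\epsilon/\rho)$ only rescales the WTLS problem. It leaves (3.1) unchanged, but it changes (5.1).

In fact, (5.1) is not sufficient. Take $C=[1\ \ 0]$, $d=0$ and $\widetilde A=\operatorname{diag}(1,6,3)$. Then $\overline\sigma=6$ and $\widetilde\sigma=3$, and (5.1) reads $0<72\epsilon^2<27$. It holds for $\epsilon=1/2$. However, $M(4)=\operatorname{diag}(5,36,9)$, so the WTLS problem has no solution. This does not affect the limit $\epsilon\to0+$ used in [7].

Now take $\widetilde A=\operatorname{diag}(0,6,3)$ with the same constraint. Then $\widetilde\sigma=3$, $C_A^\dagger=e_1$ and $\mathcal E=(0,9]$. The WTLS problem has a unique solution exactly when $3\epsilon<1$. The constant and the strict inequality in (3.1) therefore cannot be improved.

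**Example 5.3.** Table 5.1 evaluates Corollary 4.6 for $d\ne0$. The gain from orthonormalization is largest when $p$ is close to $n$. For $p=n-1$, the worst case falls from $n(n+1)/2-1$ to $2(n-1)$.

*Table 5.1. Maximum number of components of $\mathcal E$ over generic TLSE problems*

| $n$ | $p$ | almost every $(C,d)$ | $CC^T=I$ |
|---|---|---|---|
| 15 | 1 | 15 | 15 |
| 15 | 5 | 65 | 55 |
| 100 | 90 | 4995 | 990 |
| 100 | 99 | 5049 | 198 |

## 6 Conclusion and future work

For every constraint of full row rank with $1\le p<n$, the exceptional set of a generic TLSE problem has at most $\omega(C,d)$ components, and this number is attained on an open set of data. Orthonormal constraint rows minimize it among equivalent constraints. If $C$ has distinct singular values and $d$ is free, the only restriction on a finite exceptional set is its size. All exceptional weights are avoided when $\epsilon\widetilde\sigma\|C_A^\dagger\|_2<1$.

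These are worst-case results, and we have not estimated the number of exceptional weights for random data. We also do not know whether $\omega(C,d)$ weights can be prescribed arbitrarily when both $C$ and $d$ are fixed. For the multidimensional problem of [8], solvability depends on a minor formed from several singular vectors, and the corresponding count is left open.
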